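# A dichotomy for exact deflation and accurate SVD computation of matrix products with prescribed sign patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a product of rectangular matrices whose entries vary independently within prescribed sign patterns. Interior factors with sign-nonsingular patterns may be inverted. We determine all patterns for which the singular values can be computed to high relative accuracy in the standard model of rounded arithmetic. This is possible if and only if the rank of the product depends only on which entries vanish, and this condition can be tested in polynomial time. When it holds, one deterministic polynomial-time algorithm deflates all zero singular values exactly and computes the SVD, with a multiplicative backward error bounded by the unit roundoff times a polynomial in the dimensions. When it fails, no algorithm in this model, whatever its cost, guarantees a correct leading digit. The algorithm rests on two further results. The determinant of every sign-nonsingular matrix of order $q$ can be evaluated in $O(q^3)$ subtraction-free operations. And accurate minors always yield an accurate SVD, with no condition number in the error bound.

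## 1 Introduction

Singular values of matrix products and quotients are needed in control, realization theory and canonical correlation analysis. Forming the product usually destroys the small ones, and it hides which ones are zero. Algorithms that avoid this loss are known for particular kinds of factors. This paper finds all the sign patterns for which such an algorithm exists. We consider
$$A=B_1^{s_1}B_2^{s_2}\cdots B_K^{s_K}\in\mathbb R^{m\times n},\qquad s_k=\pm1,\quad s_1=s_K=1, \tag{1}$$
where $B_k\in\mathbb R^{n_{k-1}\times n_k}$, $m=n_0$ and $n=n_K$. Each $B_k$ has a prescribed pattern of symbols $+,-,0$. Its entries at the signed positions are $\pm x_e$, and the $x_e\ge0$ are independent data.

If $s_k=-1$, the pattern of $B_k$ must be *sign-nonsingular*: every matrix with exactly these signs is nonsingular. Data that make an inverted factor singular are excluded. The condition $s_1=s_K=1$ can be met by adding nonnegative diagonal outer factors, which amounts to treating scaled submatrices as well.

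For one factor the patterns are understood. Demmel and Kahan [10] treated bidiagonal matrices. Demmel and Gragg [8] identified the acyclic sparsity patterns. Demmel et al. [9] showed that a sign pattern determines the singular values to high relative accuracy exactly when it is *total signed compound*.

For several factors, the results known to us are sufficient conditions. They cover short products of well-scaled matrices [11], products of nonsingular totally nonnegative matrices [18, 19], and, most recently, nonnegative bidiagonal products of arbitrary rank (Huang and Xue [15]). The method of [15] relies on the fact that zeros in the factors reveal the zero singular values. We show that this property, exact deflation, is both necessary and sufficient for accuracy.

We work in the *standard model* [7]. An algorithm has real inputs and finitely many constants. Comparisons and sign changes are exact. Each operation $+,-,\times,/,\sqrt{\ }$ returns the exact result times $1+\delta$, where all that is known is $|\delta|\le\mu$. There is no underflow or overflow. Put $\nu=m+n$ and $N=n_0+\cdots+n_K$.

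**Theorem 1.** *For any list of patterns as in (1), the following are equivalent.*

- *(a) The rank of $A$ depends only on which $x_e$ are zero.*
- *(b) There is a constant $C$ such that, for positive data, changing one $x_e$ by a factor in $[1/2,2]$ changes every singular value by at most a factor $C$.*
- *(c) For some $\mu>0$ and $\theta<1$, some algorithm in the standard model computes all singular values with relative error at most $\theta$ for all positive data.*
- *(d) The patterns are **sign-consistent**: each minor of $A$, multiplied by the determinants of the inverted factors, is a polynomial in $x$ without coefficients of opposite signs.*

*Condition (d) can be tested in polynomial time. If it holds, then the following are true for all admissible data, zeros included.*

- *(i) Multiplying one $x_e$ by $\rho\ge1$ changes every singular value by at most a factor $\rho$.*
- *(ii) There is an absolute constant $c$ with the following property. If $\varepsilon=c\nu^cN^2\mu<1$, then a deterministic algorithm finds $r=\operatorname{rank}A$ exactly and computes $\hat U\in\mathbb R^{m\times r}$, $\hat\Sigma=\operatorname{diag}(\hat\sigma_1,\dots,\hat\sigma_r)$ and $\hat V\in\mathbb R^{n\times r}$ such that*
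$$\hat U\hat\Sigma\hat V^T=(I+E)A(I+F),\qquad |\hat\sigma_i-\sigma_i|\le\varepsilon\sigma_i, \tag{2}$$
$$\|E\|,\ \|F\|,\ \|\hat U^T\hat U-I\|,\ \|\hat V^T\hat V-I\|\le\varepsilon. \tag{3}$$
*It uses $O((r+1)\nu^2N^3)$ floating point operations and a polynomial amount of work on graphs.*

By multiplicative perturbation theory [21], (2) and (3) also bound the errors in the singular vectors by $O(\varepsilon)$ divided by the relative gaps.

The algorithms of [15, 18] reduce $A$ to bidiagonal form without subtraction. That route is not available in general. The sign-consistent matrix $\left[\begin{smallmatrix}a&b\\c&-d\end{smallmatrix}\right]$ has
$$\sigma_1-\sigma_2=\sqrt{(a-d)^2+(b-c)^2}.$$
The off-diagonal entry of a bidiagonal form must therefore vanish when $a=d$ and $b=c$. A subtraction-free formula for it would then vanish identically. The singular values would be given by analytic formulas, which is impossible. We proceed instead as follows.

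- First, we write $A$ as a Schur complement. Its minors become quotients of determinants whose terms all have one sign.
- Second, we evaluate these determinants without subtraction. The solution of Pólya's permanent problem by Robertson, Seymour and Thomas [25] and McCuaig [22] reduces this to planar graphs. These are handled by passing-through operations like those of [15, 19].
- Third, we use the minors to find the rank and $O(r)$ shifts $t$, together with well-conditioned bases for the ranges of $\left[\begin{smallmatrix}tI\\A\end{smallmatrix}\right]$.
- Finally, one ordinary symmetric eigenvalue problem, built from these bases, gives all singular triplets.

Several ingredients have precedents. Subtraction-free complexity is studied in [13]. For planar bipartite graphs, subtraction-free evaluation by local moves goes back to Propp [24], and Lemma 6 is a variant that we include for its error bound. Decomposition theorems have been used in a similar way for counting matchings [26] and for subtraction-free circuits of regular matroids [14].

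It is also known that accurate minors give an SVD through complete pivoting [7, 9]. That error bound contains the condition numbers of the triangular factors, which can be exponential in the dimension. Theorem 10 removes them. The bases in its proof are permuted graph bases in the sense of [23].

Theorem 1 concerns what can be computed in polynomial time. We have not optimized $c$ or the operation count, and for bidiagonal products the method of [15] is faster. The negative part concerns independent entries and the standard model. It does not apply to algorithms that manipulate the bits of their inputs.

Section 2 introduces sign-consistent forms and proves the perturbation and impossibility statements. Section 3 evaluates the minors. Section 4 gives the deflation and the SVD algorithm. Section 5 contains examples.

We write $A[I|J]$ for the submatrix with rows $I$ and columns $J$. The norm $\|\cdot\|$ is the spectral norm. A *term* of a determinant is a nonzero signed product in its permutation expansion. A square matrix is sign-nonsingular exactly when its determinant has a term and all its terms have the same sign [3].

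## 2 Sign-consistent product forms

### 2.1 Products and quotients as Schur complements

Let
$$M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}\in\mathbb R^{(p+m)\times(p+n)},\qquad A=M_{22}-M_{21}M_{11}^{-1}M_{12}, \tag{4}$$
with $M_{11}$ nonsingular of order $p$. For $|I|=|J|$, let $\Delta_{IJ}$ be the minor obtained by bordering $M_{11}$ with the rows $I$ and columns $J$ of the second blocks. With $\Delta_0=\det M_{11}$,
$$\det A[I|J]=\Delta_{IJ}/\Delta_0. \tag{5}$$
We call $M$ *sign-consistent* if, for each pair $I,J$, all terms of $\Delta_{IJ}$ have the same sign. The empty pair is included, and the sign may depend on the pair. The property depends only on the signs of the entries, and it survives when entries are set to zero.

To put (1) in this form, use the equations
$$z_{k-1}-B_kz_k=0\quad(s_k=1),\qquad B_kz_{k-1}-z_k=0\quad(s_k=-1),\qquad 1\le k\le K.$$
Let $M_{11}$ hold the coefficients of $z_0,\dots,z_{K-1}$ and $M_{12}$ those of $z_K$. Set $M_{21}=[I\ 0\cdots0]$ and $M_{22}=0$. The equations say $z_0=Az_K$, so (4) holds with $p+m+n\le2N$. Also, $\Delta_0$ is the product of the determinants of the inverted factors.

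Every row of this $M$ has exactly one constant entry. Hence a term of $\Delta_{IJ}$ is determined by the variables it contains, and distinct terms are distinct square-free monomials. So condition (d) says precisely that $M$ is sign-consistent for positive data.

If $M$ is sign-consistent, then $\Delta_{IJ}$ vanishes only when it has no term. By (5), this proves (d)$\Rightarrow$(a).

### 2.2 Recognition and perturbation

Let $M'$ have the same size as $M$, with minors $\Delta'_{IJ}$. Expansion along the diagonal gives
$$\det\begin{bmatrix}\operatorname{diag}(0_p,tI_m)&M\\-M'^T&\operatorname{diag}(0_p,tI_n)\end{bmatrix}=\sum_{|I|=|J|}t^{\nu-2|I|}\Delta_{IJ}\Delta'_{IJ}. \tag{6}$$
This holds term by term: each term on the left is a power of $t$ times a term of $\Delta_{IJ}$ times a term of $\Delta'_{IJ}$. A doubling of this kind was used by Iwata and Kakimura [16] for sign-solvable linear programs.

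**Proposition 2.** *Sign consistency can be tested in polynomial time.*

*Proof.* Take $M'=M$ and $t=1$ in (6). The square of a term of $\Delta_0$ is a positive term. So the matrix in (6) is sign-nonsingular if and only if any two terms of any one $\Delta_{IJ}$ have a positive product. Sign-nonsingularity can be tested in polynomial time [25]. ∎

**Proposition 3.** *Let $M$ be sign-consistent. Multiplying one entry of $M$ by $\rho\ge1$ changes every singular value of $A$ by at most a factor $\rho$.*

*Proof.* Let $M(\xi)$ be $M$ with that entry multiplied by $\xi>0$. Its Schur complement $A(\xi)$ is analytic and has constant rank. The derivative is
$$A'(1)=[-M_{21}M_{11}^{-1}\ \ I]\;M'(1)\begin{bmatrix}-M_{11}^{-1}M_{12}\\I\end{bmatrix}=ab^T$$
for some vectors $a,b$.

Fix $t>0$, and let $f(\xi,\zeta)$ be the determinant (6) for the pair $M(\xi),M(\zeta)$. It has nonnegative coefficients and degree at most one in each variable. Hence $\partial_\xi\partial_\zeta\log f(1,1)$ is the covariance of two $\{0,1\}$-valued random variables. It is therefore at most $1/4$.

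By (5) and (6),
$$f=\Delta_0(\xi)\Delta_0(\zeta)\det H,\qquad H=\begin{bmatrix}tI&A(\xi)\\-A(\zeta)^T&tI\end{bmatrix}.$$
The same derivative thus equals $-\operatorname{tr}(H^{-1}H_\xi H^{-1}H_\zeta)$, which gives
$$t^2\cdot a^T(t^2I+AA^T)^{-1}a\cdot b^T(t^2I+A^TA)^{-1}b\le\tfrac14 .$$
Let $(\sigma,u,v)$ be a singular triplet with $\sigma>0$, and take $t=\sigma$. The left side is at least $(u^Ta)^2(b^Tv)^2/(4\sigma^2)$. Hence $|u^TA'(1)v|\le\sigma$.

The argument applies at every $\xi$. So each analytic branch of the nonzero singular values satisfies $|d\log\sigma/d\log\xi|\le1$, and integration proves the claim. ∎

This proves (d)$\Rightarrow$(i)$\Rightarrow$(b).

### 2.3 Failure without sign consistency

The last part of the next proof is in the spirit of the impossibility results surveyed in [7, Section 3].

**Proposition 4.** *If (d) fails, then (a), (b) and (c) all fail.*

*Proof.* Let $\Delta_{IJ}$ have terms of both signs, and put $k=|I|$. Then $k\ge1$, since the inverted factors are sign-nonsingular. Any one term dominates if its variables are set to $s$ and all others to $1/s$, with $s$ large. So $\Delta_{IJ}$ takes both signs on positive data, and it has a positive zero $x^*$.

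Replace each $B_j^{s_j}$ by $D_{j-1}^{-1}B_j^{s_j}D_j$, with positive diagonal $D_0,\dots,D_K$. This keeps $\Delta_{IJ}$ equal to zero. It multiplies different variables by different nonconstant monomials in the entries of the $D_j$. We may therefore assume that the components of $x^*$ are distinct and avoid any given finite set.

Arbitrarily near $x^*$ there are points $x'$ with $\Delta_{IJ}(x')\ne0$. For data $x$ and $\tau\ge0$, let $x(\tau)$ be obtained by multiplying the rows of $B_1$ outside $I$ and the columns of $B_K$ outside $J$ by $\tau$. As $\tau\to0$,
$$\sigma_k(A(x^*(\tau)))\to0,\qquad \sigma_k(A(x'(\tau)))\to\sigma_k\big(A(x')[I|J]\big)>0. \tag{7}$$
The value $\tau=0$ contradicts (a), and small $\tau>0$ contradicts (b).

Suppose that an algorithm as in (c) exists. Choose $x^*$ to avoid the moduli of its constants. Measure the relative distance of $a,b\ge0$ by $|a-b|/\max(a,b)$. There is $\gamma\in(0,1]$ such that, for all small $\tau>0$, each component of $x^*(\tau)$ is at relative distance at least $\gamma$ from the other components and from these moduli. An algorithm that works for $\mu$ also works for smaller values, so assume $\mu\le\gamma/10$.

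Run the algorithm on $x^*(\tau)$. At each operation choose $\delta\in\{0,\mu/2\}$ so that the modulus of the result is at relative distance at least $\mu/8$ from every input. One of the two choices does this, because the inputs are $\gamma$-separated.

Now take $x'$ within relative distance $\mu^2/100$ of $x^*$, and run the algorithm on $x'(\tau)$. Suppose that all values computed so far agree with the first run. By the separation, the next comparison has the same outcome. Likewise, the exact result of the next operation differs from that of the first run by a factor $1+\xi$ with $|\xi|\le\mu/4$. Some $|\delta'|\le\mu$ then gives the same rounded result.

By induction the two runs compute the same values. Their outputs agree within a factor $2$, even if an output is an unprocessed input. For small $\tau$ this contradicts (7). ∎

## 3 The subtraction-free method for arbitrary minors

In this section we evaluate the determinants in (5). For a bipartite graph $G$ with edge weights $w$, let $Z(G)$ be the sum, over all perfect matchings, of the product of their weights.

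Let $X$ be sign-nonsingular, and let $G$ be its row-column graph with weights $|x_{ij}|$. Then $|\det X|=Z(G)$, and any one term gives the sign. The graphs that arise in this way are the *Pfaffian* bipartite graphs [25, 1.1]. They include all planar bipartite graphs [17].

A *program* is a fixed sequence of additions, multiplications and divisions of positive numbers. In error bounds of the form $O(q^2\mu)$, we assume that $q^2\mu$ is below a small absolute constant. Zero weights are handled by a standard device.

**Lemma 5.** *Suppose that a program computes a polynomial $f$ with nonnegative coefficients, with relative error at most $\theta<1$ at all positive arguments. Let $g\not\equiv0$ be obtained from $f$ by setting some variables to zero. Then a program of no greater length computes $g$ with relative error at most $\theta$ at all positive arguments.*

*Proof.* Give those variables the value $\epsilon$. For fixed rounding errors, each intermediate value has the form $a\epsilon^k(1+O(\epsilon))$, where $a>0$ and the integer $k$ depends only on the program. Products and quotients act on the coefficients $a$ directly. A sum adds them if the two exponents agree, and otherwise copies the one with the smaller exponent.

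This is a program for the coefficients. Each of its rounded runs is the limit, as $\epsilon\to0$, of a rounded run of the original program. The bound therefore carries over. The exponents have polynomially many bits. ∎

### 3.1 Planar graphs

A *node* has four legs, numbered $1,2,3,4$ in cyclic order. It has six positive weights $p_{ij}$, indexed by pairs of legs, with
$$p_{13}p_{24}=p_{12}p_{34}+p_{14}p_{23}. \tag{8}$$
This condition is invariant under cyclic renumbering. We store a node through five free positive parameters, namely $p_{34}$ and the numbers $a,b,d_1,d_2$ in
$$\frac1{p_{34}}\begin{bmatrix}p_{13}&p_{14}\\p_{23}&p_{24}\end{bmatrix}=\begin{bmatrix}1&0\\a&1\end{bmatrix}\begin{bmatrix}d_1&0\\0&d_2\end{bmatrix}\begin{bmatrix}1&b\\0&1\end{bmatrix}. \tag{9}$$
Here $a=p_{23}/p_{13}$, $b=p_{14}/p_{13}$, $d_1=p_{13}/p_{34}$ and $d_2=p_{12}/p_{13}$. Conversion in either direction is subtraction-free.

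Let $\Gamma$ be a connected 4-regular plane multigraph whose vertices are nodes. A *state* orients the edges so that exactly two legs point into each node. If these are $i$ and $j$, the node contributes $p_{ij}$. Let $Y(\Gamma)$ be the sum, over all states, of the product of the contributions.

There are three *medial moves*: removing an empty loop, contracting an empty bigon to one node, and flipping an empty triangle. By Steinitz's method, a graph $\Gamma$ with $q$ nodes can be reduced to a simple closed curve by $O(q^2)$ such moves, found in polynomial time; see [12] and [4, Section 3]. Appendix A shows that each move can be performed in $O(1)$ subtraction-free operations, preserving (8) and $Y(\Gamma)$.

**Lemma 6.** *If $G$ is a planar bipartite graph with $q$ vertices and a perfect matching, then a program of length $O(q^2)$ computes $Z(G)$ with relative error $O(q^2\mu)$.*

*Proof.* We may assume that $G$ is connected. Colour it black and white. Fix a perfect matching, and draw an *extra* parallel copy of each of its edges. Let $\Gamma$ be the medial graph of the result. It has $O(q)$ nodes, one for each edge, and its edges form one *ring* around each vertex of $G$.

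At each node, let legs $1,4$ belong to the black ring and legs $2,3$ to the white ring. With a variable $\epsilon>0$, assign the following weights, which satisfy (8).

| | $p_{12},\,p_{13},\,p_{34}$ | $p_{24}$ | $p_{14}$ | $p_{23}$ |
|---|---|---|---|---|
| edge of weight $w$ | $1$ | $1+w\epsilon$ | $w$ | $\epsilon$ |
| extra edge | $\epsilon$ | $2\epsilon$ | $\epsilon^2$ | $1$ |

Consider $\epsilon=0$. Every extra edge is in state $23$, so it is a source of its black ring and a sink of its white ring. An original edge in state $14$ is a sink of its black ring and a source of its white ring. In the other states of nonzero weight, both rings pass through the node.

An oriented ring has as many sources as sinks, and each ring contains exactly one extra edge. So the edges in state $14$ form a perfect matching of $G$. Conversely, each perfect matching determines the orientation of every ring. Hence $Y(\Gamma)=Z(G)$ at $\epsilon=0$.

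For $\epsilon>0$, compute $Y(\Gamma)$ by medial moves. Rounding in one move changes the weights of $O(1)$ nodes by factors $1+O(\mu)$. Relation (8) stays exact, because only free parameters are stored. Since $Y$ is a sum of positive products with one weight from each node, it changes by a factor $1+O(\mu)$. The total relative error is $O(q^2\mu)$. Now set $\epsilon=0$ by Lemma 5. ∎

### 3.2 Braces

A graph is *$k$-extendable* if every matching with at most $k$ edges extends to a perfect matching. A *brace* is a 2-extendable bipartite graph. A *4-sum* glues two graphs along a 4-cycle and may then delete some edges of that cycle. Each summand must have a vertex outside the cycle.

We use the main theorem of [25, 1.3]: *a Pfaffian brace is either the Heawood graph, which has 14 vertices, or is obtained from planar braces by repeated 4-sums.* The algorithm of [25] finds such a decomposition in polynomial time.

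**Lemma 7.** *The conclusion of Lemma 6 holds for every Pfaffian brace $G$.*

*Proof.* For the Heawood graph, sum over its perfect matchings. Otherwise, perform the 4-sums without deleting edges, and call the result $G^+$. By Lemma 5 it suffices to treat $G^+$. We call the planar braces its *pieces*.

We first prove three statements by induction on the number of sums:

- $G^+$ contains no $K_{2,3}$.
- Each 4-cycle of $G^+$ lies in one piece.
- The pieces can be listed as $P_1,\dots,P_s$, starting with any one of them, so that each $P_i$ with $i>1$ meets the union of the earlier pieces in a 4-cycle.

Consider a planar brace, with a sign-nonsingular signing. Deleting the vertices of any 4-cycle leaves a graph with a perfect matching. So the two terms of each fully nonzero $2\times2$ submatrix have the same sign. This cannot hold for all three such submatrices of a fully nonzero $2\times3$ or $3\times2$ block. Hence there is no $K_{2,3}$.

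Now let $G_1^+$ and $G_2^+$ be glued along $C$. Suppose that a 4-cycle has a vertex outside $C$ on each side. These two vertices are opposite on it, and their two common neighbours lie on $C$. Either vertex then forms a $K_{2,3}$ with $C$, contrary to the induction hypothesis. So every 4-cycle lies on one side. The same follows for any $K_{2,3}$, since any two of its vertices lie on a 4-cycle. For the list, take the pieces of one side first, and begin the other side with a piece containing $C$. This completes the induction.

If $s>1$, we eliminate $P=P_s$. Let its attaching cycle $C$ have rows $1,2$, columns $1,2$ and weights $c_{ij}$. Let $P^\circ$ be $P$ without the vertices of $C$. Consider the matchings of $P$ that use no edge of $C$ and cover $P^\circ$. Let $Z_0$, $Z_{ij}$ and $Z_*$ be the total weights of those that cover, respectively, no vertex of $C$, exactly row $i$ and column $j$, and all four vertices. Since $P$ is a brace, $Z_0>0$. We have
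$$Z(P)=Z_0(c_{11}c_{22}+c_{12}c_{21})+Z_{11}c_{22}+Z_{22}c_{11}+Z_{12}c_{21}+Z_{21}c_{12}+Z_*.$$

On the other hand, $P$ is planar, so $Z(P)$ is a determinant up to sign. Taking the Schur complement of the block $P^\circ$ gives
$$Z(P)=Z_0\big[\pm(c_{11}+z_{11})(c_{22}+z_{22})\pm(c_{12}+z_{12})(c_{21}+z_{21})\big],$$
where the $z_{ij}$ do not depend on $c$. Compare coefficients. Both signs are positive, and
$$z_{ij}=Z_{ij}/Z_0,\qquad Z_*=Z_0(z_{11}z_{22}+z_{12}z_{21}).$$
The last identity is a form of graphical condensation [20].

The vertices of $P^\circ$ have neighbours only in $P$. It follows that
$$Z(G^+)=Z_0\cdot Z(G^+-P^\circ), \tag{10}$$
where the weights $c_{ij}$ on the right are replaced by $c_{ij}+z_{ij}$.

Each of $Z_0$ and $Z_{ij}$ is obtained from $Z(P)$ by setting some weights to $0$ or $1$. By Lemmas 5 and 6, each is identically zero or costs $O(|P|^2)$ operations, with relative error $O(|P|^2\mu)$. Here $|P|$ is the number of vertices. The right side of (10) has nonnegative coefficients and is affine in each new weight, so it changes by a factor $1+O(|P|^2\mu)$.

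Repeat this step until only $P_1$ remains, and apply Lemma 6 to $P_1$. We have $\sum_i(|P_i|-4)=q-4$, and $|P_i|\ge6$ if $s>1$. Hence $\sum_i|P_i|^2=O(q^2)$. ∎

### 3.3 The general case

Let $\mathcal N(X)$ denote the set of neighbours of a vertex set $X$. We use the following criterion [25, 3.1]. A connected bipartite graph with equal colour classes is $k$-extendable if and only if, for each nonempty subset $X$ of one fixed class, either $|\mathcal N(X)|\ge|X|+k$ or $\mathcal N(X)$ is the whole other class.

**Algorithm 1** (evaluation of $Z(G)$ for a Pfaffian bipartite graph $G$).

1. If $G$ has no perfect matching, return $0$. Delete the edges that lie in no perfect matching. Treat the components separately and multiply the results.
2. If $G$ is a brace, use Lemma 7.
3. Otherwise, choose a smallest nonempty subset $X$ of either colour class such that $Y=\mathcal N(X)$ has $|X|+1$ elements and is not the whole other class.
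4. For each $y\in Y$ with a neighbour outside $X$, let $a_y$ be the value of $Z$ on the subgraph induced by $X\cup Y\setminus\{y\}$.
5. Contract $X\cup Y$ to one vertex $y^*$, with weights $w(z,y^*)=\sum_{y\in Y}w(z,y)a_y$. Continue with the resulting graph $G'$.

**Theorem 8.** *The determinant of a sign-nonsingular matrix of order $q$ can be computed in $O(q^3)$ subtraction-free operations, with relative error $O(q^2\mu)$. The program depends only on the sign pattern and can be constructed in polynomial time.*

*Proof.* After Step 1 the graph is connected and 1-extendable. So the set $X$ in Step 3 exists, and it can be found by bipartite matching computations. Every perfect matching matches $X$ into $Y$, and matches the one remaining vertex of $Y$ to a vertex outside $X$. Hence $Z(G)=Z(G')$.

Let $H$ be obtained by contracting the complement of $X\cup Y$ to a vertex $v$. The graphs $H$ and $G'$ are the two contractions of a tight cut. Such contractions of a connected 1-extendable Pfaffian graph again have these three properties [27].

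We claim that $H$ is a brace. If not, some nonempty $X'\subseteq X\cup\{v\}$ has $|\mathcal N_H(X')|=|X'|+1\le|X|$.

- If $v\notin X'$, then $X'$ contradicts the minimality of $X$.
- If $v\in X'$, put $Y'=Y\setminus \mathcal N_H(X')$. Then $0<|Y'|=|X|-|X'|<|X|$. All neighbours of $Y'$ in $G$ lie in $X\setminus X'$, which has $|Y'|+1$ elements. So $Y'$ contradicts the minimality of $X$.

Now $a_y$ equals $Z(H)$ with weight $1$ on $vy$ and weight $0$ on the other edges at $v$. By Lemmas 5 and 7, Steps 4 and 5 cost $O(|X|^3+q|X|)$ operations. The new weights have relative error $O(|X|^2\mu)$. Each perfect matching of $G'$ uses exactly one of them, so $Z$ changes by a factor $1+O(|X|^2\mu)$.

Each colour class shrinks by $|X|$ in this step. Summing over all steps gives both bounds. ∎

Thus, if $M$ is sign-consistent, formula (5) gives any minor of $A$ in $O((p+\nu)^3)$ operations, with relative error $O((p+\nu)^2\mu)$. Zero minors are returned exactly.

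## 4 The deflation method and the SVD algorithm

In this section $A\in\mathbb R^{m\times n}$ is arbitrary. We assume only a routine that returns any minor of $A$ with relative error at most $\eta$, where $\eta\ge\mu$.

We write $a\lesssim b$ if $a\le c\nu^cb$ for an absolute constant $c$. Two numbers are *comparable* if each is $\lesssim$ the other. The symbol $O^*(\eta)$ denotes a quantity of norm $\lesssim\eta$. We assume that $\eta$ is below a sufficiently small inverse power of $\nu$.

We use standard normwise backward stable routines for QR factorization, singular values and the symmetric eigenproblem. As usual, each call is counted as $O(\nu^3)$ operations.

### 4.1 Exact deflation and the choice of shifts

For $t>0$, put $C_t=\left[\begin{smallmatrix}tI_n\\A\end{smallmatrix}\right]$. The orthogonal projector onto the range of $C_t$ has first block column
$$\begin{bmatrix}R_t\\W_t\end{bmatrix},\qquad R_t=t^2(t^2I+A^TA)^{-1},\qquad W_t=tA(t^2I+A^TA)^{-1}.$$

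A *basis* $\beta$ is a set of $n$ independent rows of $C_t$. It consists of some rows $I$ of $A$ and the rows of $tI_n$ outside some set $J$, where $A_{11}=A[I|J]$ is square and nonsingular. Partition $A$ accordingly, and let $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$. Up to permutations, the matrix $T(\beta,t)=C_t\,C_t[\beta|:]^{-1}$ consists of $I_n$ and
$$\begin{bmatrix}tA_{11}^{-1}&-A_{11}^{-1}A_{12}\\A_{21}A_{11}^{-1}&S/t\end{bmatrix}. \tag{11}$$
Each entry of (11) is a quotient of two minors of $A$, up to a sign and a factor $t^{\pm1}$. So $mn+1$ minors give $T(\beta,t)$, for any $t$, with entrywise relative error $O(\eta)$. In particular, the test $S=0$ is exact.

Call $(\beta,t)$ *balanced* if $\|T(\beta,t)\|_F\le\nu$.

**Lemma 9.** *Suppose that $\|T(\beta,t)\|\lesssim1$. From the computed $T(\beta,t)$ we can obtain, in $O(\nu^5)$ operations, the matrices $R_t$ and $W_t$ up to $O^*(\eta)$, and a basis $\beta'$ such that $(\beta',t)$ is balanced.*

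*Proof.* Since $T(\beta,t)$ contains $I_n$, its condition number is $\lesssim1$. Householder QR therefore yields $Q+O^*(\eta)$, where $Q$ is an orthonormal basis of the range of $C_t$. This gives $R_t$ and $W_t$.

To find $\beta'$, we delete rows of $Q$ greedily, as in [1, 5]. Let $X$ consist of $s>n$ rows $x_i^T$ of $Q$. Suppose that $G=X^TX$ is nonsingular, and call $\operatorname{tr}G^{-1}$ the *score* of $X$. Deleting row $i$ increases the score by
$$\|G^{-1}x_i\|^2\big/\big(1-x_i^TG^{-1}x_i\big).$$
The numerators sum to $\operatorname{tr}G^{-1}$. The denominators are nonnegative and sum to $s-n$. So some deletion multiplies the score by at most $(s-n+1)/(s-n)$. The initial score is $n$, so $m$ best deletions end with a score of at most $n(m+1)\le\frac9{16}\nu^2$.

We evaluate the score of each candidate from its computed singular values. If either the true or the computed score is $\lesssim1$, they agree to a factor $1+O^*(\eta)$. Rounding thus costs a factor $1+O^*(\eta)$ per deletion, and the final score is at most $\nu^2$. This score equals $\|Q\,Q[\beta'|:]^{-1}\|_F^2=\|T(\beta',t)\|_F^2$. ∎

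Assume $A\ne0$. Start with the basis $\beta_0$ given by $I=J=\emptyset$, and with $t_0=2\|A\|_F$. This pair is balanced. Given a balanced pair $(\beta_j,t_j)$, there are two cases.

- If $S$ is zero or empty, stop and put $L=j$. Then $r=\operatorname{rank}A=|I|$, so all zero singular values have been deflated exactly.
- Otherwise, let $t_{j+1}$ be the computed value of $\|S\|_F/\nu^2$. Since $\|S\|_F\le\nu t_j$, we have $t_{j+1}\le t_j/\sqrt\nu$. By (11), $\|T(\beta_j,t_{j+1})\|\lesssim1$. Lemma 9 gives $R_{t_{j+1}}$, $W_{t_{j+1}}$ and a balanced pair $(\beta_{j+1},t_{j+1})$.

We now relate the shifts to the singular values. For a balanced pair, up to permutations,
$$A=\begin{bmatrix}I&0\\A_{21}A_{11}^{-1}&I\end{bmatrix}\begin{bmatrix}A_{11}&0\\0&S\end{bmatrix}\begin{bmatrix}I&A_{11}^{-1}A_{12}\\0&I\end{bmatrix}.$$
The outer factors and their inverses have norm at most $1+\nu$. So the singular values of $A$ are comparable to those of the middle factor. Those of $A_{11}$ are at least $t_j/\nu$. If $S\ne0$, then $\|S\|$ is comparable to $t_{j+1}$. This has two consequences.

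First, each $t_{j+1}$ is comparable to a nonzero singular value of $A$. The shifts decrease by at least a factor $\sqrt\nu$, so only $O(1)$ of them are comparable to any one singular value. Hence the process stops, with $L=O(r)$.

Second, for $j<L$, every singular value is either $\gtrsim t_j$ or $\lesssim t_{j+1}$. All are $\lesssim t_1$, and all nonzero ones are $\gtrsim t_L$. Therefore
$$\text{every nonzero singular value is comparable to one of }t_1,\dots,t_L. \tag{12}$$

### 4.2 The overall SVD algorithm

**Algorithm 2** (SVD from accurate minors).

1. Compute $r$, the shifts $t_1,\dots,t_L$, and the matrices $R_{t_j}$ and $W_{t_j}$, as in Section 4.1.
2. Form $\Phi=\sum_{j=1}^LR_{t_j}$ and compute its eigendecomposition. Let $\hat v_1,\dots,\hat v_r$ be the computed eigenvectors for the $r$ smallest eigenvalues, in increasing order.
3. For each $i\le r$, choose $t\in\{t_1,\dots,t_L\}$ to maximize $\|W_t\hat v_i\|$, and set
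$$\hat u_i=\frac{W_t\hat v_i}{\|W_t\hat v_i\|},\qquad \hat\sigma_i=t\,\frac{\|W_t\hat v_i\|}{\|R_t\hat v_i\|}.$$

The matrix $\Phi$ has the right singular vectors of $A$ as its eigenvectors. Its purpose is to turn relative gaps between singular values into absolute gaps between eigenvalues.

**Theorem 10.** *There is an absolute constant $c$ with the following property. If the minors of $A$ are available with relative error at most $\eta\ge\mu$, and $\varepsilon=c\nu^c\eta<1$, then Algorithm 2 finds $r$ exactly and its output satisfies (2) and (3). It uses $O((r+1)mn)$ minors and $O((r+1)\nu^5)$ further operations.*

*Proof.* The rank and the cost follow from Section 4.1. Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the singular values, padded with zeros. Let $V$ be an orthogonal matrix of right singular vectors, and write $A=U_r\Sigma_rV_r^T$. Put
$$g_t(\sigma)=\frac{t^2}{t^2+\sigma^2},\qquad h_t(\sigma)=\frac{t\sigma}{t^2+\sigma^2},\qquad \varphi=\sum_{j=1}^Lg_{t_j},\qquad d(\sigma,\tau)=\frac{|\sigma-\tau|}{\sigma+\tau}.$$
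Then
$$R_t=V\operatorname{diag}(g_t(\sigma_l))V^T,\qquad W_t=U_rh_t(\Sigma_r)V_r^T,\qquad \Phi=V\operatorname{diag}(\varphi(\sigma_l))V^T.$$

*The eigenvectors.* By backward stability and Weyl's inequality, the computed eigenvector matrix is $V\Omega+O^*(\eta)$, where $\Omega=(\omega_{li})$ is orthogonal and
$$|\omega_{li}|\,|\varphi(\sigma_l)-\varphi(\sigma_i)|\lesssim\eta .$$
Let $i\le r$. By (12), some shift $t$ is comparable to $\sigma_i$. All the functions $g_{t_j}$ are decreasing, so
$$|\varphi(\sigma_l)-\varphi(\sigma_i)|\ge\frac{t^2\,|\sigma_l-\sigma_i|\,(\sigma_l+\sigma_i)}{(t^2+\sigma_i^2)(t^2+\sigma_l^2)}\gtrsim d(\sigma_l,\sigma_i).$$
Consequently,
$$|\omega_{li}|\,d(\sigma_l,\sigma_i)\lesssim\eta\qquad(i\le r,\ l\le n). \tag{13}$$
In particular, $|\omega_{li}|\lesssim\eta$ when $i\le r<l$.

*The singular values.* For every $t>0$,
$$|g_t(\sigma)-g_t(\tau)|\le2d(\sigma,\tau),\qquad |h_t(\sigma)-h_t(\tau)|\le\tfrac12d(\sigma,\tau).$$
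The first bound uses $(t^2+\sigma^2)(t^2+\tau^2)\ge t^2(\sigma^2+\tau^2)$. The second uses
$$(t^2+\sigma^2)(t^2+\tau^2)=(t^2-\sigma\tau)^2+t^2(\sigma+\tau)^2\ge2t(\sigma+\tau)|t^2-\sigma\tau|.$$

Let $u_i'=\sum_{l\le r}\omega_{li}u_l$, where the $u_l$ are the columns of $U_r$. Then $\|u_i'\|=1+O^*(\eta)$. By (13), the computed products satisfy
$$R_t\hat v_i=g_t(\sigma_i)\hat v_i+O^*(\eta),\qquad W_t\hat v_i=h_t(\sigma_i)u_i'+O^*(\eta).$$
By (12), the maximum in Step 3 is $\gtrsim1$. So the chosen $t$ is comparable to $\sigma_i$, and both $g_t(\sigma_i)$ and $h_t(\sigma_i)$ are $\gtrsim1$. Since $t\,h_t(\sigma)/g_t(\sigma)=\sigma$, we obtain
$$\hat\sigma_i=\sigma_i(1+O^*(\eta)),\qquad \hat u_i=u_i'+O^*(\eta).$$

*The backward error.* Divide $\sigma_1,\dots,\sigma_r$ into clusters by cutting wherever $\sigma_i/\sigma_{i+1}\ge1+1/\nu$. Within a cluster all ratios are below $3$. Between clusters, $d\ge1/(2\nu+1)$.

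Let $\Omega_0$ be the $r\times r$ block diagonal matrix that keeps those $\omega_{li}$ whose indices lie in one cluster. By (13),
$$\hat U=U_r\Omega_0+O^*(\eta),\qquad \hat V=V_r\Omega_0+O^*(\eta),\qquad \Omega_0^T\Omega_0=I+O^*(\eta).$$
This proves the orthogonality bounds. It also lets us write $\hat U=(I+E)U_r\Omega_0$ and $\hat V=(I+E')V_r\Omega_0$, with $E,E'=O^*(\eta)$.

Within a cluster, $|\sigma_i/\sigma_l-1|\le4d(\sigma_l,\sigma_i)$. So (13) gives $\Sigma_r^{-1}\Omega_0\hat\Sigma=\Omega_0+O^*(\eta)$. Hence $\Omega_0\hat\Sigma\Omega_0^T=\Sigma_r(I+E'')$ with $E''=O^*(\eta)$. Finally,
$$\hat U\hat\Sigma\hat V^T=(I+E)\,A\,(I+V_rE''V_r^T)(I+E'^T),$$
which completes the proof. ∎

*Proof of Theorem 1.* Proposition 4 shows that each of (a), (b) and (c) implies (d). Proposition 2 gives the test for (d).

Assume (d). Then (a) was shown in Section 2.1, and Proposition 3 gives (i) and (b). By Theorem 8, each minor of $A$ costs $O(N^3)$ operations and has relative error $\eta=O(N^2\mu)$. Theorem 10 now gives (ii), because $\nu\le N$. Taking $\mu$ small enough in (ii) gives (c). ∎

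The proofs of (i) and (ii) used only the form (4). They therefore hold for the Schur complement of any sign-consistent matrix $M$, with $N=p+m+n$.

## 5 Examples

The examples below locate some classes on the two sides of the dichotomy. We report no numerical experiments.

**Example 1** (known classes). For $K=1$, sign consistency is the total signed compound property of [9]. Nonnegative bidiagonal products are sign-consistent by the Cauchy–Binet formula. They remain so if one inserts inverses of square bidiagonal matrices with positive diagonal and nonpositive off-diagonal entries.

**Example 2** (mixed signs). Let $A=G_1G_2\cdots G_{n-1}$. Here $G_i$ has the pattern $\left[\begin{smallmatrix}+&+\\-&+\end{smallmatrix}\right]$ in rows and columns $i,i+1$, and is positive diagonal elsewhere.

Consider the Cauchy–Binet expansion of $\det A[I|J]$. The $i$th intermediate index set must agree with $J$ up to index $i$, and with $I$ from index $i+2$ on. Its cardinality then decides whether it contains $i+1$. So the minor is zero or a single product of minors of the factors, and each of these has terms of one sign. Theorem 1 therefore applies to these Hessenberg matrices. Related sign conditions on products, for the nonnegativity of principal minors, are studied in [2].

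**Example 3** (generalized singular values). Let $C$ be a nonnegative bidiagonal product. Split its rows arbitrarily into a square nonsingular matrix $C_1$ and a matrix $C_2$. Every minor of $C_2C_1^{-1}$ is, up to a known sign, a quotient of two maximal minors of $C$.

Theorems 8 and 10 thus give the generalized singular values of $(C_2,C_1)$ to high relative accuracy, with the zero ones exact. The two row sets may interleave. When $C$ is a collocation matrix, $C_2C_1^{-1}$ is the interpolation operator from one set of nodes to the other.

**Example 4** (the negative side). A product of two factors with the pattern $\left[\begin{smallmatrix}+&+\\-&+\end{smallmatrix}\right]$ has $(1,1)$ entry of the form $x_1x_2-x_3x_4$. Each factor is sign-consistent, but the product is not.

The same failure occurs for $D_1L_1^{-1}L_2D_2$, where the $D_i$ are positive diagonal and the $L_i$ are positive lower bidiagonal of order at least two. For these families, no algorithm in the standard model computes all singular values to high relative accuracy. So the method of [15] cannot be extended to arbitrary quotients of nonnegative bidiagonal matrices. For the exact statements behind such accuracy notions, see also [6].

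## Appendix A The passing-through operations for the medial moves

Draw a node with legs $1,2,3,4$ at the top left, bottom left, bottom right and top right. Call a leg *occupied* if it is directed to the right. Let $X$ be the matrix in (9). By (8), $\det X=p_{12}/p_{34}$.

Inspection of the six states shows that the weight of a state is $p_{34}\det X[I|J]$, where $I$ and $J$ are the occupied left and right legs. Now place several nodes from left to right on parallel wires. By the Cauchy–Binet formula, their combined weights are the minors of the product of their matrices, times the product of their values $p_{34}$.

Put $L_i(a)=I+ae_{i+1}e_i^T$ and $U_i(a)=L_i(a)^T$. Positive diagonal matrices pass through these factors by rescaling $a$. The factors $L_i$ and $U_j$ commute for $i\ne j$, and two factors of the same kind and index combine by adding their parameters. With $s=1+ab$, and diagonal factors acting on positions $i,i+1$, direct multiplication gives
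$$U_i(a)L_i(b)=L_i(b/s)\operatorname{diag}(s,1/s)\,U_i(a/s),$$
$$L_i(b)U_i(a)=U_i(a/s)\operatorname{diag}(1/s,s)\,L_i(b/s),$$
$$L_1(a)L_2(b)L_1(c)=L_2\!\left(\tfrac{bc}{a+c}\right)L_1(a+c)\,L_2\!\left(\tfrac{ab}{a+c}\right).$$
The last identity also holds with $U$ in place of $L$. These are the classical relations for totally nonnegative matrices; compare [19].

**Loop.** Suppose that legs $3,4$ are joined. The node is then an edge whose two directions have the weights $\alpha=p_{13}+p_{14}$ and $\beta=p_{23}+p_{24}$. If no other node remains, then $Y=\alpha+\beta$.

Otherwise, absorb these weights into the node at one end of the edge. The three weights in which that leg points in are multiplied by one of $\alpha,\beta$, and the other three by the other. Each product in (8) is multiplied by $\alpha\beta$, so (8) is preserved.

**Bigon.** The two nodes lie side by side on two wires. The relations above bring the product of their matrices to the form (9).

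**Triangle.** The three nodes act on the wires $(1,2)$, $(2,3)$ and $(1,2)$. Suppressing parameters and diagonal factors, the relations give
$$\begin{aligned}(L_1U_1)(L_2U_2)(L_1U_1)&\to L_1L_2\,U_1L_1\,U_2U_1\to L_1L_2L_1\,U_1U_2U_1\\&\to L_2L_1L_2\,U_2U_1U_2\to L_2L_1\,U_2L_2\,U_1U_2\\&\to(L_2U_2)(L_1U_1)(L_2U_2).\end{aligned}$$
The remaining positive diagonal factor is distributed among the three new blocks. They have the form (9) and act on the wires $(2,3)$, $(1,2)$ and $(2,3)$. This is the flipped triangle.

In the last two moves we keep the product of the values $p_{34}$ unchanged. Each move thus preserves (8) and $Y(\Gamma)$, and takes $O(1)$ subtraction-free operations. ∎
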